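\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DB}{\Delta_{\mathrm{B}}}
\newcommand{\CB}{\mathrm{CB},1\to\alpha}

\begin{document}

\title{Embezzlement and a chain rule determine the entanglement-assisted
Burnashev exponent of classical and Pauli channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burnashev found the optimal error exponent of variable-length codes for a
discrete memoryless channel with feedback, at every rate below capacity. This
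paper solves the same problem when the sender and receiver also share
entanglement. For every finite channel with strictly positive transition
probabilities and capacity $C>0$, which is the only nontrivial case, the
exponent at rate $R<C$ is $\Delta\,(1-R/C)$, where $\Delta$ is the value of an
explicit single-letter convex program. Feedback of the channel outputs suffices
to attain it, and noiseless quantum feedback does no better. The same formula
gives the variable-length reliability function of Pauli channels of any
dimension with quantum feedback. The coefficient $\Delta$ can exceed Burnashev's
by an arbitrarily large factor, and it can be superadditive by an arbitrarily
large factor. The converse combines a chain rule for the receiver's relative
entropy with the norm bound behind the strong converse for entanglement-assisted
capacity. The optimal codes use destructive interference and embezzling states.
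With output feedback alone, maximally entangled states cannot raise the exponent
above Burnashev's zero-rate value.
\end{abstract}

\section{Introduction}

At and above capacity, communication with free entanglement looks much like its
classical ancestor. The capacity of a quantum channel is a single-letter mutual
information \cite{BSST02}, and quantum feedback leaves it unchanged \cite{B04}.
Gupta and Wilde \cite{GW15} carried Arimoto's strong converse bound \cite{A73}
over to this setting by means of the multiplicativity of completely bounded
norms \cite{DJKR06}. Cooney, Mosonyi, and Wilde \cite{CMW16} showed that the
bound survives quantum feedback, and Li and Yao \cite{LY24} proved that its
exponent is optimal. For a classical channel, these results say that
entanglement and feedback together change neither the capacity nor the strong
converse exponent.

Below capacity, the quantity of interest is the reliability function, which is
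the best exponential rate at which the error probability can vanish. Here the
effect of entanglement is less well understood. It can lower the error of a
single use of a classical channel \cite{PLMKR11} and increase the number of
messages that can be sent without error \cite{CLMW10}. Exact exponents are known
for classical-quantum channels under the stronger resource of activated
non-signaling assistance \cite{OTB24}. For quantum channels, Cheng and Berta
\cite{CB26} recently showed that the R\'enyi information governing the
entanglement-assisted random coding exponent is not additive.

The classical theory has one setting in which the reliability function has a
simple formula at all rates. Suppose that the sender sees the channel outputs
and that the length of the transmission may be random. Burnashev \cite{Bur76}
proved that the optimal exponent for a channel $W$ of capacity $C$ is then
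\begin{equation}
\DB(W)\left(1-\frac{R}{C}\right),\qquad
\DB(W)\equiv\max_{x,x'}D\big(W(\cdot|x)\,\Vert\,W(\cdot|x')\big).
\label{eq:burnashev}
\end{equation}
Yamamoto and Itoh \cite{YI79} explained this formula with a two-phase scheme.
The sender transmits the message at a rate close to capacity, and she spends the
remaining time telling the receiver whether he decoded it correctly. Berlin
\textit{et al}.~\cite{BNRT09} gave a converse with the same two phases. Since
feedback together with entanglement is the setting of \cite{B04,CMW16}, one
would like to know what replaces (\ref{eq:burnashev}) there. To our knowledge,
no formula for it has appeared, even for classical channels.

\section{Summary of results}

We determine this reliability function for classical channels and for Pauli
channels. Let $W(y|x)$ be a channel with finite alphabets $\mathcal{X}$ and
$\mathcal{Y}$, from which outputs that never occur have been deleted. If some
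transition probability vanishes, then the exponent is already infinite below
capacity without entanglement \cite{Bur76}. \emph{We therefore assume throughout
that $W$ is strictly positive and has capacity $C>0$.}

Let $\mathcal{P}$ be the set of distributions $P$ of a triple $(X,X',Y)$ on
$\mathcal{X}\times\mathcal{X}\times\mathcal{Y}$ for which
$P_{XY}(x,y)=P_X(x)W(y|x)$. The variable $X'$ may depend on both $X$ and $Y$.
Define the gain and the surplus of $P$ by
\begin{align}
G(P)&\equiv\E\log\frac{W(Y|X)}{W(Y|X')}-I(X';Y|X),\\
S(P)&\equiv I(X;Y|X')-2I(X';Y|X),
\end{align}
and set
\begin{equation}
\Delta(W)\equiv\max\{G(P):P\in\mathcal{P},\ S(P)\geq0\}.\label{eq:Delta}
\end{equation}
Both $G$ and $S$ are concave, so this is a convex program. Our main result
(Theorem~\ref{thm:main}) is that the reliability function of variable-length
codes with feedback and arbitrary shared entanglement is
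\begin{equation}
\Delta(W)\left(1-\frac{R}{C}\right),\qquad0\leq R<C.\label{eq:main}
\end{equation}
This holds whether the feedback carries only the channel outputs or arbitrary
quantum systems.

One should think of $X$ as the input with which the sender confirms a correct
decision, of $X'$ as the input with which she denies a wrong one, and of $P$ as
the joint type when the receiver mistakes a denial for a confirmation.
Restricting (\ref{eq:Delta}) to $I(X';Y|X)=0$ gives Burnashev's coefficient.
With entanglement, the parties can arrange that the mistake happens only when
$X'$ is correlated with the channel noise. The constraint $S\geq0$ says exactly
how much of this correlation they can enforce.

The formula has the following consequences.
\begin{itemize}
\item It gives the variable-length reliability function of Pauli channels with
quantum feedback, and hence that of unital qubit channels
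(Corollary~\ref{cor:pauli}).
\item Entanglement does not help if the input alphabet is binary. It helps at
every rate below capacity for every $k$-ary symmetric channel with $k\geq3$, and
at low noise $\Delta$ then has a closed form (Corollary~\ref{cor:sym}).
\item The ratios $\Delta(W)/\DB(W)$ and
$\Delta(W_1\otimes W_2)/(\Delta(W_1)+\Delta(W_2))$ are unbounded over classical
channels (Corollary~\ref{cor:unbounded}). By contrast, $\DB$ and the R\'enyi
information of \cite{GW15} are additive.
\end{itemize}
We also show that the form of the entanglement matters, as it does in the
quantum reverse Shannon theorem \cite{BDHSW14}. With output feedback and a
maximally entangled state, no exponent above $\DB(W)$ is achievable
(Proposition~\ref{prop:epr}).

The proof of (\ref{eq:main}) has five steps.
\begin{enumerate}
\item We prove a chain rule that limits how much one channel use can increase
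the relative entropy between the \emph{receiver's} states under two strategies
of the sender. The limit is the value of a log-optimal portfolio problem of the
kind that goes back to Kelly \cite{K56}.

\item We apply the chain rule after replacing $W$, under the second strategy, by
$W^{1-\theta}Q^{\theta}$ for an arbitrary channel $Q$. H\"older's inequality
turns this into a bound on the true error probability. Optimizing over $\theta$
and $Q$ produces the constraint $S\geq0$.

\item As in \cite{BNRT09}, we reduce a code to a test between two sets of
messages. The classical argument tracks the posterior distribution of the
message, which a quantum receiver does not have. We use instead the norm bound
of \cite{GW15,CMW16} to find two sets that remain indistinguishable for almost
$(\log M)/C$ channel uses, where $M$ is the number of messages.

\item We construct a matching test. The receiver holds a flag qubit that is in
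the state $\ket{0}$ when the sender confirms. When she denies, the flag has only
a small amplitude on $\ket{0}$ and she holds its purification. A slight rotation
of his measurement then cancels most of the ways in which he could be misled.
The condition $S>0$ allows the flag to be restored and used again.

\item We use this test as the second phase of the Yamamoto--Itoh scheme.
\end{enumerate}
Section~\ref{sec:notation} fixes the definitions, and
Sections~\ref{sec:chain}--\ref{sec:final} carry out these steps.
Section~\ref{sec:examples} evaluates the gain from entanglement.

\section{Notation and Definitions}\label{sec:notation}

Hilbert spaces are finite dimensional, logarithms are natural, and
$\Vert\cdot\Vert_\alpha$ is the Schatten norm. The trace distance is
$\frac12\Vert\rho-\sigma\Vert_1$. For positive semi-definite operators we write
$D(\rho\Vert\sigma)\equiv\Tr\rho(\log\rho-\log\sigma)$. For states and
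$\alpha>1$, the sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} is
\begin{equation}
\widetilde{D}_\alpha(\rho\Vert\sigma)\equiv
\alpha'\log\big\Vert\sigma^{-1/2\alpha'}\rho\,\sigma^{-1/2\alpha'}\big\Vert_\alpha,
\qquad\alpha'\equiv\frac{\alpha}{\alpha-1}.
\end{equation}
Both are $+\infty$ unless the support of $\rho$ lies in that of $\sigma$. We use
the data processing inequality for $D$, and for $\widetilde{D}_\alpha$ with
$\alpha\in(1,2]$. We also use the operator Jensen inequality: if $\{F_i\}$ is a
POVM, $v_i>0$, and $g$ is operator convex, then
\begin{equation}
g\Big(\sum_iv_iF_i\Big)\leq\sum_ig(v_i)F_i.\label{eq:jensen}
\end{equation}

A \emph{quantum feedback code} with $M\geq2$ messages works as follows. Alice
and Bob start with an arbitrary shared state, and Alice receives an independent
uniform message $m$. In each round she applies an instrument, depending on $m$,
to her systems and feeds its classical outcome into $W$. Bob applies an
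instrument to the channel output and his systems. He either stops with an
estimate of $m$, or continues and sends Alice a quantum system without noise. In
an \emph{output feedback code}, the system sent back is just the latest channel
output. This is Burnashev's model with shared entanglement added, the decision
to stop being Bob's. Let $\tau$ be the number of rounds, let $\ell\equiv\E\tau$,
and let $P_e$ be the average error probability.

An exponent $E$ is achievable at rate $R$ if there is a sequence of codes with
finite $\ell\to\infty$ and
\begin{equation}
\liminf\frac{\log M}{\ell}\geq R,\qquad\liminf\frac{-\log P_e}{\ell}\geq E.
\end{equation}
The suprema of the achievable exponents for the two kinds of code are denoted by
$E_{\mathrm{q}}(R)$ and $E_{\mathrm{out}}(R)$. Clearly
$E_{\mathrm{out}}\leq E_{\mathrm{q}}$.

A \emph{test} consists of one strategy for Bob, two strategies $b\in\{0,1\}$ for
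Alice, and two initial states, one for each $b$, with the same marginal on Bob's
side. Bob stops after a bounded number $\tau\geq0$ of rounds, and he either
accepts or rejects. We write $a_b$ for the probability that he accepts under
hypothesis $b$, and $\E_0\tau$ for the mean duration under hypothesis $0$.

Finally, put $\Lambda(P)\equiv H(Y|XX')-2H(Y|X)$ for $P\in\mathcal{P}$.
Expanding the mutual informations gives
\begin{equation}
G(P)=\Lambda(P)-\E\log W(Y|X'),\qquad S(P)=\Lambda(P)+H(Y|X').\label{eq:GS}
\end{equation}
The set $\mathcal{P}$ is convex and compact, and $H(Y|X)$ is linear on it. Hence
$\Lambda$, $G$, and $S$ are continuous and concave. Constant $X$ and $X'$ have
$S=0$, so that $\Delta(W)\geq\DB(W)>0$.

\section{Bounding the error probability of any test with a chain rule}
\label{sec:chain}

For a strictly positive matrix $V(y|x)$, not necessarily stochastic, define
\begin{equation}
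K(V)\equiv\max_{x,q}\sum_yW(y|x)\log\sum_{x'}q(x')\frac{W(y|x)}{V(y|x')},
\label{eq:K}
\end{equation}
where $q$ ranges over distributions on $\mathcal{X}$. If the rows of $V$ sum to
at most one, then $K(V)\geq0$.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $\rho=\sum_x\rho_x$ and $\sigma=\sum_x\sigma_x$ be sums of positive
semi-definite operators. Put $\rho'_y=\sum_xW(y|x)\rho_x$ and
$\sigma'_y=\sum_xV(y|x)\sigma_x$. Then
\begin{equation}
\sum_yD(\rho'_y\Vert\sigma'_y)\leq D(\rho\Vert\sigma)+K(V)\Tr\rho.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $D(\rho\Vert\sigma)<\infty$ and, after restricting to its
support, that $\sigma>0$. Consider the operator
$\sum_{x,y}W(y|x)\proj{x}\otimes\proj{y}\otimes\rho_x$ on systems $XYB$. Strong
subadditivity gives $H(Y|B)\geq H(Y|XB)=H(Y|X)$ for its normalization, which is
to say that
\begin{equation}
\sum_y\Tr\rho'_y\log\rho'_y\leq\Tr\rho\log\rho
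+\sum_x\Tr\rho_x\sum_yW(y|x)\log W(y|x).\label{eq:ssa}
\end{equation}

Let $Z_x=\sigma^{-1}\sigma_x\sigma^{-1}$, so that $\sum_xZ_x=\sigma^{-1}$. Apply
(\ref{eq:jensen}) with $g(v)=1/v$ to the POVM
$\{\sigma^{-1/2}\sigma_x\sigma^{-1/2}\}$. This gives
$(\sigma'_y)^{-1}\leq\sum_{x'}Z_{x'}/V(y|x')$, and the logarithm is operator
monotone, so
\begin{equation}
-\log\sigma'_y\leq\log\sum_{x'}\frac{Z_{x'}}{V(y|x')}.\label{eq:inverse}
\end{equation}

Fix $x$ with $\rho_x\neq0$ and let $\hat\rho_x=\rho_x/\Tr\rho_x$. The function
$g_x(Z)=\Tr\hat\rho_x\log Z$ is concave on positive definite operators. Its
derivative at $\sigma^{-1}$ is the positive linear functional
\begin{equation}
\varphi_x(Z)=\int_0^\infty\Tr\big\{\hat\rho_x(\sigma^{-1}+s)^{-1}Z
(\sigma^{-1}+s)^{-1}\big\}\,ds,
\end{equation}
and $\varphi_x(\sigma^{-1})=1$. Concavity gives
$g_x(Z)-\log c=g_x(Z/c)\leq g_x(\sigma^{-1})+\varphi_x(Z)/c-1$ for all $c>0$.
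Taking $c=\varphi_x(Z)$, we get
$g_x(Z)\leq g_x(\sigma^{-1})+\log\varphi_x(Z)$. The numbers
$q_x(x')=\varphi_x(Z_{x'})$ form a probability distribution that does not depend
on $y$. Together with (\ref{eq:inverse}), this yields
\begin{equation}
-\Tr\rho_x\log\sigma'_y\leq-\Tr\rho_x\log\sigma
+(\Tr\rho_x)\log\sum_{x'}\frac{q_x(x')}{V(y|x')}.
\end{equation}
Multiply by $W(y|x)$, sum over $x$ and $y$, and add (\ref{eq:ssa}).
\end{proof}

The choice $V=W$ already bounds the error of a test. That bound ignores the fact
that Bob's acceptance probability must remain at most one whatever channel
connects him to Alice. The next proposition uses this fact.

\begin{proposition}\label{prop:test}
Let $\theta\in[0,1)$, let $Q$ be a strictly positive channel from $\mathcal{X}$
to $\mathcal{Y}$, and let $V=W^{1-\theta}Q^\theta$ entrywise. Every test with
quantum feedback satisfies
\begin{equation}
(1-\theta)\,a_0\log\frac{1}{a_1}\leq K(V)\,\E_0\tau+\log2.
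\end{equation}
\end{proposition}

\begin{proof}
Run hypothesis $0$ with the channel $W$, and run hypothesis $1$ with $W$
replaced by the completely positive map defined by $V$. Let $\rho^t$ and
$\sigma^t$ be the resulting operators on Bob's systems after $t$ rounds. These
systems include a classical record of whether he has stopped and of his verdict.
Initially $\rho^0=\sigma^0$.

Each operator is the direct sum of a stopped part and a running part. In round
$t+1$, Alice's two instruments decompose the two running parts as in
Lemma~\ref{lem:chain}. The channel use therefore raises the relative entropy by
at most $K(V)\Pr_0\{\tau>t\}$. Bob's instrument, followed by the removal of the
system he sends back, is the same channel in both runs and cannot raise it. The
final relative entropy is thus at most $K(V)\E_0\tau$.

Let $v_{\mathrm{acc}}$ and $v_{\mathrm{rej}}$ be the weights of the two verdicts
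in the second run. Expanding over the classical inputs and outputs, we have
\begin{equation}
v_{\mathrm{acc}}=\sum_t\sum_{x^t,y^t}c(x^t,y^t)\prod_{i\leq t}V(y_i|x_i),
\end{equation}
with coefficients $c\geq0$ that depend only on the test. This sum equals $a_1$
if $V$ is replaced by $W$, and it is a probability if $V$ is replaced by $Q$.
H\"older's inequality gives $v_{\mathrm{acc}}\leq a_1^{1-\theta}$, and likewise
$v_{\mathrm{rej}}\leq1$. By data processing,
\begin{equation}
K(V)\E_0\tau\geq a_0\log\frac{a_0}{v_{\mathrm{acc}}}
+(1-a_0)\log\frac{1-a_0}{v_{\mathrm{rej}}}
\geq(1-\theta)a_0\log\frac1{a_1}-\log2.
\end{equation}
\end{proof}

\begin{lemma}\label{lem:minimax}
With $\theta$ and $Q$ ranging as in Proposition~\ref{prop:test},
\begin{equation}
\inf_{\theta,Q}\frac{K(W^{1-\theta}Q^\theta)}{1-\theta}\leq\Delta(W)\leq K(W).
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ and $q$ attain the maximum in (\ref{eq:K}). Define $P\in\mathcal{P}$ by
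$X=x$ and $P(x'|y)\propto q(x')/V(y|x')$. Then
\begin{equation}
K(V)=\E\log\frac{W(Y|X)}{V(Y|X')}-\E\log\frac{P(X'|Y)}{q(X')}
\leq\Lambda(P)-\E\log V(Y|X'),
\end{equation}
because the subtracted term is at least $I(X';Y|X)$. For
$V=W^{1-\theta}Q^\theta$ and $\lambda=\theta/(1-\theta)$ it follows that
\begin{equation}
\frac{K(V)}{1-\theta}\leq\max_{P\in\mathcal{P}}
\Big\{G(P)+\lambda\big[\Lambda(P)-\E\log Q(Y|X')\big]\Big\}.
\end{equation}
The expression in braces is continuous, concave in $P$, and convex in $Q$, and
$\mathcal{P}$ is compact. By Sion's minimax theorem \cite{S58}, we may take the
infimum over $Q$ inside the maximum. By (\ref{eq:GS}), this turns the square
bracket into $S(P)$. A second application of the same theorem gives
\begin{equation}
\inf_{\lambda\geq0}\max_P\{G+\lambda S\}
=\max_P\inf_{\lambda\geq0}\{G+\lambda S\}=\Delta(W).
\end{equation}
For the second inequality, apply Jensen's inequality conditionally on $(X,Y)$:
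\begin{equation}
G(P)=\E\log\frac{W(Y|X)\,P(X'|X)}{W(Y|X')\,P(X'|X,Y)}
\leq\E\log\sum_{x'}P(x'|X)\frac{W(Y|X)}{W(Y|x')}\leq K(W).\label{eq:GK}
\end{equation}
\end{proof}

\section{Reducing a code to a test with the sandwiched R\'enyi mutual
information}\label{sec:reduce}

We recall what we need from \cite{GW15}. For a completely positive map
$\mathcal{M}$ with Choi matrix $\Gamma^{\mathcal{M}}$, let
\begin{equation}
\Vert\mathcal{M}\Vert_{\CB}\equiv\max_\rho\big\Vert(\rho^{1/2\alpha}\otimes I)\,
\Gamma^{\mathcal{M}}\,(\rho^{1/2\alpha}\otimes I)\big\Vert_\alpha,
\end{equation}
where $\rho$ ranges over states. This norm is multiplicative under tensor
products \cite{DJKR06}. By \cite[Sections~5 and~6]{GW15}, the sandwiched R\'enyi
mutual information of a quantum channel $\mathcal{N}$ equals
\begin{equation}
\widetilde{I}_\alpha(\mathcal{N})=\min_\sigma\alpha'\log\big\Vert
\sigma^{-1/2\alpha'}\mathcal{N}(\cdot)\,\sigma^{-1/2\alpha'}\big\Vert_{\CB},
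\label{eq:GW}
\end{equation}
where $\sigma$ ranges over output states, and its upper limit as
$\alpha\searrow1$ is at most the entanglement-assisted capacity. For
$\mathcal{N}=W$, that capacity is $C$ \cite{BSST02}.

\begin{lemma}\label{lem:split}
Let $\alpha\in(1,2]$, and let $\rho^m$ be Bob's state after $t$ rounds of a
quantum feedback code when the message is $m$. There are signs $s_m=\pm1$ such
that
\begin{equation}
\Big\Vert\frac1M\sum_ms_m\rho^m\Big\Vert_1\leq
\eta\equiv\exp\Big\{-\frac{\log M-t\widetilde{I}_\alpha(W)}{\alpha'}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The first part of the argument is from \cite{CMW16}. For a completely positive
map $\mathcal{M}$ on a system $A$ and any $\xi_{BA}\geq0$, we have
\begin{equation}
\Vert(\mathrm{id}\otimes\mathcal{M})(\xi)\Vert_\alpha\leq
\Vert\mathcal{M}\Vert_{\CB}\,\Vert\xi_B\Vert_\alpha.\label{eq:amort}
\end{equation}
For $\xi$ of rank one, this is the definition of the norm combined with the
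Schmidt decomposition. For general $\xi$, purify it with a system $A'$ and apply
the rank-one case to $\mathcal{M}\otimes\Tr_{A'}$. By multiplicativity, this map
has the same norm as $\mathcal{M}$.

Let $\sigma$ attain the minimum in (\ref{eq:GW}), and let $\rho^*$ be Bob's
state after $t$ rounds when every channel output is replaced by $\sigma$. This
state does not depend on $m$. We may pretend that all $t$ rounds take place,
with Bob discarding the outputs once he has stopped. Suppose that just before
some channel use the true state of Bob's systems and the input is $\omega_{BA}$,
and that Bob's state in the replaced run is $\omega^*_B$. Applying
(\ref{eq:amort}) to
$\xi=(\omega_B^*)^{-1/2\alpha'}\omega_{BA}(\omega_B^*)^{-1/2\alpha'}$ shows that
this use raises $\widetilde{D}_\alpha$ between Bob's two states by at most
$\widetilde{I}_\alpha(W)$. The other steps do not raise it. Hence the operators
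$A_m=(\rho^*)^{-1/2\alpha'}\rho^m(\rho^*)^{-1/2\alpha'}$ satisfy
$\Vert A_m\Vert_\alpha\leq\exp\{t\widetilde{I}_\alpha(W)/\alpha'\}$.

The rest is a soft covering argument (compare \cite{CG22}). For
$1\leq\alpha\leq2$, the Clarkson--McCarthy inequality \cite{M67} states that
$\Vert A+A'\Vert_\alpha^\alpha+\Vert A-A'\Vert_\alpha^\alpha\leq
2\Vert A\Vert_\alpha^\alpha+2\Vert A'\Vert_\alpha^\alpha$. Choosing the signs
one at a time, we can thus ensure that
$\Vert\sum_ms_mA_m\Vert_\alpha^\alpha\leq\sum_m\Vert A_m\Vert_\alpha^\alpha$.
H\"older's inequality gives
$\Vert\sum_ms_m\rho^m\Vert_1\leq\Vert\sum_ms_mA_m\Vert_\alpha$, and the claim
follows.
\end{proof}

\begin{proposition}\label{prop:converse}
For $0\leq R<C$ we have $E_{\mathrm{q}}(R)\leq\Delta(W)(1-R/C)$.
\end{proposition}

\begin{proof}
Consider a sequence of codes that achieves $E>0$ at rate $R$, so that
$P_e\to0$. Fix $C'>C$ and $\alpha\in(1,2]$ with $\widetilde{I}_\alpha(W)<C'$,
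and put $t=\lfloor R\ell/C'\rfloor$.

If $R>0$, then $\eta\to0$ in Lemma~\ref{lem:split}. The signs split the messages
into sets $\mathcal{M}_0$ and $\mathcal{M}_1$. Taking the trace shows that their
relative sizes differ by at most $\eta$, so each eventually contains at least
$M/3$ messages. The averages $\bar\rho^0$ and $\bar\rho^1$ of $\rho^m$ over the
two sets satisfy $\Vert\bar\rho^0-\bar\rho^1\Vert_1\leq4\eta$. If $R=0$, then
$t=0$, and any split into two sets of size at least $M/3$ has
$\bar\rho^0=\bar\rho^1$. In that case we set $\eta=0$.

The event that Bob has stopped by round $t$ with an estimate in $\mathcal{M}_b$
has probability at most $3P_e$ in the state $\bar\rho^{1-b}$, and hence at most
$3P_e+2\eta$ in the state $\bar\rho^b$. Therefore $\Pr\{\tau\leq t\}\to0$, and
\begin{equation}
\E(\tau-t)_+\leq\ell-t\Pr\{\tau>t\}=\ell\,(1-R/C'+o(1)).\label{eq:remaining}
\end{equation}
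Label the sets so that conditioning on $m\in\mathcal{M}_0$ does not increase
this mean.

Let $\omega^b$ be the joint state after round $t$ when $m$ is uniform on
$\mathcal{M}_b$, with $m$ stored among Alice's systems. By Uhlmann's theorem and
the Fuchs--van de Graaf inequalities, there is a state $\tilde\omega^0$ with
marginal $\bar\rho^1$ on Bob's side whose trace distance from $\omega^0$ is at
most $2\sqrt\eta$. (The same step rules out quantum bit commitment
\cite{May97,LC97}.)

Fix $u>1$, and define a test with initial states $\tilde\omega^0$ and
$\omega^1$. The parties continue the code for at most $\lceil u\ell\rceil$
further rounds, and Bob accepts if he has produced an estimate in
$\mathcal{M}_0$. By Markov's inequality and (\ref{eq:remaining}),
\begin{equation}
a_1\leq3P_e,\qquad a_0\geq1-3P_e-\frac1u-2\sqrt\eta,\qquad
\E_0\tau\leq\ell\,(1-R/C'+o(1))+2\sqrt\eta\,\lceil u\ell\rceil.
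\end{equation}
Proposition~\ref{prop:test} now gives
$(1-1/u)E\leq(1-R/C')K(V)/(1-\theta)$. Let $u\to\infty$ and $C'\to C$, and apply
Lemma~\ref{lem:minimax}.
\end{proof}

\section{An optimal test from interference and embezzlement}\label{sec:direct}

The test consists of several blocks of $n$ channel uses each. We need three
lemmas, which supply the classical data for a block, the state and measurement
built from those data, and the passage from one block to the next. In this
section $x$, $x'$, and $y$ denote words of length $n$.

\begin{lemma}\label{lem:cover}
Let $P\in\mathcal{P}$ and $\delta\in(0,1)$. Put $p=P_X^n$ and
$L=\exp\{n(I(X';Y|X)+8\delta)\}$. For every $n$ there are words
$(c_j)_{j\in J}$ in $\mathcal{X}^n$, lists $\mathcal{L}(x)\subseteq J$ of sizes
$1\leq L_x\leq L$, a set
$\mathcal{G}\subseteq\mathcal{X}^n\times\mathcal{Y}^n$, and a map $f$ on
$\mathcal{G}$ with $f(x,y)\in\mathcal{L}(x)$, such that
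$P_{XY}^n(\mathcal{G})\to1$ and the numbers
\begin{equation}
h(j,y)\equiv\sum_{x:\,(x,y)\in\mathcal{G},\ f(x,y)=j}L_x\,p(x)
\end{equation}
satisfy, for all large $n$,
\begin{equation}
|J|\,h(j,y)\leq e^{-n(S(P)-20\delta)},\qquad
\sum_{j,y}W^n(y|c_j)\,h(j,y)\leq e^{-n(G(P)-20\delta)}.\label{eq:cover}
\end{equation}
\end{lemma}

\begin{proof}
Call $(x,x',y)$ typical if $\frac1n\log W^n(y|x')$ and $\frac1n$ times the
logarithm of each of the seven marginal probabilities under $P^n$ lie within
$\delta$ of their means. A triple drawn from $P^n$ is typical with probability
tending to one. Every typical triple satisfies
\begin{align}
P^n(x')&\geq e^{-n(I(X';XY)+3\delta)}P^n(x'|x,y),\label{eq:t1}\\
P^n(x')&\leq e^{-n(I(X;X')-3\delta)}P^n(x'|x),\label{eq:t2}\\
p(x)&\leq e^{-n(I(X;X'Y)-3\delta)}P^n(x|x',y),\label{eq:t3}\\
W^n(y|x')&\leq e^{-n(G(P)-S(P)-3\delta)}P^n(y|x'),\label{eq:t4}
\end{align}
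where the last line uses (\ref{eq:GS}).

Draw $|J|=\lceil e^{n(I(X';XY)+4\delta)}\rceil$ words independently from
$P_{X'}^n$. Let $\mathcal{L}(x)$ consist of those $j$ for which $(x,c_j,y)$ is
typical for some $y$. Let $\mathcal{G}$ consist of the pairs $(x,y)$ such that
$|\mathcal{L}(x)|\leq L$ and $(x,c_j,y)$ is typical for some $j$, and let
$f(x,y)$ be the first such $j$.

Suppose that the conditional probability of typicality given $(x,y)$ is at least
$1/2$. By (\ref{eq:t1}), a suitable $j$ then exists except with probability at
most $\exp(-e^{n\delta}/2)$. By (\ref{eq:t2}), the mean of $|\mathcal{L}(x)|$ is
at most $2Le^{-n\delta}$. The mean of $P_{XY}^n(\mathcal{G})$ therefore tends to
one, and we fix words that attain at least this mean. Lists that are empty or
longer than $L$ play no role in $\mathcal{G}$, and we replace them by
singletons.

By (\ref{eq:t3}), $h(j,y)\leq Le^{-n(I(X;X'Y)-3\delta)}$. Since
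$I(X;X'Y)-I(X';XY)-I(X';Y|X)=S(P)$, this gives
$|J|h(j,y)\leq2e^{-n(S(P)-15\delta)}$. By (\ref{eq:t4}), the words $y$ with
$h(j,y)>0$ have total probability at most $e^{-n(G(P)-S(P)-3\delta)}$ under
$W^n(\cdot|c_j)$. Both bounds in (\ref{eq:cover}) follow.
\end{proof}

\begin{lemma}\label{lem:block}
Take the data of Lemma~\ref{lem:cover}, and suppose that $|J|h(j,y)\leq1/2$ for
all $j$ and $y$. Let $0<\varepsilon\leq1/4$ and $\gamma=1/(1+4L^2\varepsilon)$.
There are a system $B$ with orthonormal vectors $\ket{x}$, operators
$\sigma_j\geq0$ on $B$, and, for each $y$, operators $(A_{y,i})_{i\in J}$ from
$B$ to $FB$, where $F$ is a qubit, such that
$\sum_iA_{y,i}^\dag A_{y,i}\leq I$ and the following hold.
\begin{enumerate}
\item[(a)] $\sigma\equiv\sum_j\sigma_j=\varepsilon\rho_0+(1-\varepsilon)\rho_1$,
where $\rho_0=\sum_xp(x)\proj{x}$ and $\rho_1$ is a state orthogonal to
$\rho_0$.
\item[(b)] In every vector $A_{y,i}\ket{x}$ the qubit $F$ is in the state
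$\ket{0}$. If $(x,y)\in\mathcal{G}$, then
$\sum_i\Vert A_{y,i}\ket{x}\Vert^2=\gamma$.
\item[(c)] There are states $\omega_0$ and $\omega_1$, depending only on
$(i,y)$, such that
\begin{equation}
A_{y,i}\,\sigma_jA_{y,i}^\dag=\delta_{ij}\,\gamma\,h(j,y)
\big[\varepsilon\proj{0}\otimes\omega_0
+(1-\varepsilon)\proj{1}\otimes\omega_1\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=B_0\oplus B_1\oplus B_2$, where the summands have orthonormal bases
$\{\ket{x}\}$, $\{\ket{x,j}:j\in\mathcal{L}(x)\}$, and $\{\ket{j}:j\in J\}$. For
$j\in\mathcal{L}(x)$, define
\begin{align}
\ket{e_{x,j}}&=\ket{x,j}-\frac1{L_x}\sum_{i\in\mathcal{L}(x)}\ket{x,i},\\
\ket{\phi_{x,j}}&=\frac1{\sqrt{L_x}}
\Big(\sqrt\varepsilon\,\ket{x}+\frac12\ket{e_{x,j}}\Big),\qquad
\ket{t_{x,j}}=\ket{x}+2L_x\sqrt\varepsilon\,\ket{e_{x,j}}.
\end{align}
We have $\sum_j\ket{e_{x,j}}=0$ and
$\langle e_{x,i}|e_{x,j}\rangle=\delta_{ij}-1/L_x$. It follows that
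\begin{equation}
\langle t_{x,i}|\phi_{x,j}\rangle=\sqrt{\varepsilon L_x}\,\delta_{ij},\qquad
\langle t_{x,i}|x\rangle=1,\qquad
\langle t_{x,i}|t_{x,i}\rangle\leq1/\gamma,\label{eq:dual}
\end{equation}
and vectors with different labels $x$ are orthogonal. The first identity is the
interference on which the test rests. The vectors $\ket{t_{x,i}}$ are reciprocal
to the $\ket{\phi_{x,j}}$, as in unambiguous state discrimination \cite{C98},
and yet all of them are close to $\ket{x}$ when $\varepsilon$ is small.

Set
\begin{equation}
\sigma_j=\sum_{x:\,j\in\mathcal{L}(x)}p(x)\proj{\phi_{x,j}}
+\frac{w}{|J|}\proj{j},
\end{equation}
with $w$ chosen so that $\Tr\sigma=1$. The cross terms cancel in
\begin{equation}
\sum_{j\in\mathcal{L}(x)}\proj{\phi_{x,j}}=\varepsilon\proj{x}
+\frac1{4L_x}\sum_{j\in\mathcal{L}(x)}\proj{e_{x,j}}.
\end{equation}
This operator has trace at most $\varepsilon+1/4$. Hence $w\geq1/2$, and (a)
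holds.

Next define
\begin{equation}
T_{y,i}=\gamma\sum_{x:\,(x,y)\in\mathcal{G},\ f(x,y)=i}\proj{t_{x,i}},\qquad
T'_{y,i}=\gamma(1-\varepsilon)\frac{|J|\,h(i,y)}{w}\proj{i},
\end{equation}
and $A_{y,i}=\ket{0}\otimes\sqrt{T_{y,i}}+\ket{1}\otimes\sqrt{T'_{y,i}}$. For
fixed $y$, each $x$ occurs at most once in $\sum_iT_{y,i}$, so this sum is at
most the projection onto $B_0\oplus B_1$. Since $|J|h\leq1/2\leq w$, the sum
$\sum_iT'_{y,i}$ is at most the projection onto $B_2$. Thus
$\sum_iA_{y,i}^\dag A_{y,i}\leq I$. Part (b) follows from $T'_{y,i}\ket{x}=0$
and (\ref{eq:dual}). Also by (\ref{eq:dual}),
\begin{equation}
\Tr T_{y,i}\sigma_j=\delta_{ij}\,\gamma\varepsilon\,h(j,y),\qquad
\Tr T'_{y,i}\sigma_j=\delta_{ij}\,\gamma(1-\varepsilon)\,h(j,y).
\end{equation}
Finally $\sqrt{T_{y,i}}\,\sigma_j\sqrt{T'_{y,i}}=0$, because $\sigma_j$ is block
diagonal with respect to $B_0\oplus B_1$ and $B_2$. This proves (c).
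\end{proof}

The weights $\varepsilon$ and $1-\varepsilon$ in (c) are the same as in (a).
This lets the parties return to the start of a block without communicating. We
use the theorem of van Dam and Hayden \cite{vDH03}: for every finite set of
bipartite unit vectors and every $\zeta>0$, there is a bipartite unit vector
$\ket{\mu}$ such that each $\ket{\psi}$ in the set admits local unitaries with
\begin{equation}
\big\Vert(U_A^\psi\otimes U_B^\psi)\ket{\mu}\ket{00}
-\ket{\mu}\ket{\psi}\big\Vert\leq\zeta/2.\label{eq:embezzle}
\end{equation}
Such unitaries are applied in superposition, as we do below, in
\cite{LTW13,BDHSW14}. Fix purifications
$\ket{\rho_0}=\sum_x\sqrt{p(x)}\ket{x}\ket{x}$ and $\ket{\rho_1}$, and let
$\ket{\sigma}=\sqrt\varepsilon\ket{0}\ket{\rho_0}
+\sqrt{1-\varepsilon}\ket{1}\ket{\rho_1}$. In each of these vectors Alice holds
everything except $B$.

\begin{lemma}[Reset]\label{lem:reset}
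Let $\zeta>0$, and let $\Omega$ be a finite set of states on $FB'$ of the form
$\omega=\varepsilon\proj{0}\otimes\omega_0
+(1-\varepsilon)\proj{1}\otimes\omega_1$. There are an auxiliary shared state
and, for each $\omega\in\Omega$, a local operation $\mathcal{R}_\omega$ of Bob
with output $B$, with the following properties.
\begin{enumerate}
\item[(a)] Alice has a local operation, independent of $\omega$, that together
with $\mathcal{R}_\omega$ produces $\ket{\rho_0}$ within trace distance $\zeta$
whenever $F$ is in the state $\ket{0}$.
\item[(b)] If $FB'$ is in the state $\omega$ and Alice holds a known
purification of it, then she has a local operation that together with
$\mathcal{R}_\omega$ produces $\ket{\sigma}$ within trace distance $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix purifications $\ket{\omega_b}$, and choose $\ket{\mu}$ so that
(\ref{eq:embezzle}) holds for all of them and for $\ket{\rho_0}$ and
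$\ket{\rho_1}$. The auxiliary state is two copies of $\ket{\mu}$. Controlled on
$F=b$, Bob applies $(U_B^{\omega_b})^\dag$ to the first copy and $B'$, and
$U_B^{\rho_b}$ to the second copy and a fresh system $B$. He then flips $F$
controlled on $B$ lying in the support of $\rho_1$, and he discards everything
except $B$.

For (a), Alice applies $U_A^{\rho_0}$ to the second copy and a fresh system. For
(b), she first applies a local isometry that brings the joint state to
$\sqrt\varepsilon\ket{00}\ket{\omega_0}
+\sqrt{1-\varepsilon}\ket{11}\ket{\omega_1}$, in which she holds a copy of $F$.
Controlled on that copy, she applies $(U_A^{\omega_b})^\dag$ and $U_A^{\rho_b}$.
Before Bob's flip, the global vector is within $\zeta$ of
\begin{equation}
\ket{\mu}\ket{00}\ket{\mu}\otimes\big(\sqrt\varepsilon\ket{00}\ket{\rho_0}
+\sqrt{1-\varepsilon}\ket{11}\ket{\rho_1}\big).
\end{equation}
Since $\rho_0$ and $\rho_1$ are orthogonal, the flip returns $F$ to $\ket{0}$ in
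this vector and leaves $\ket{\sigma}$.
\end{proof}

\begin{proposition}\label{prop:direct}
Let $0<r<\Delta(W)$. For all large $N$ there is a test that uses $W$ exactly $N$
times, needs only output feedback, starts from the same state under both
hypotheses, and has $a_1\leq e^{-Nr}$ and $a_0\to1$ as $N\to\infty$.
\end{proposition}

\begin{proof}
A capacity-achieving $X$ with a constant $X'$ has $S=C>0$. Mix a little of this
distribution into an optimizer of (\ref{eq:Delta}). By concavity, we obtain $P$
with $S(P)>0$ and $G(P)>r$. Choose $\delta\in(0,1)$ with
$20\delta<\min\{S(P),G(P)-r\}$. For large $n$, Lemma~\ref{lem:block} then
applies with $\varepsilon=1/d$, where $d=\lceil4nL^2\rceil$, and
$\gamma\geq n/(n+1)$. Since $\log d=O(n)$, there is an integer $\kappa$,
independent of $n$, such that one of $d$ messages can be sent with $\kappa n$
uses of $W$ and with error probability tending to zero. Fix $k$ with
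$k(G(P)-20\delta)>(k+\kappa)r$. The test has an opening stage followed by $k$
blocks.

\emph{Opening stage.} The parties share a maximally entangled state of Schmidt
rank $d$. Under hypothesis $0$, Alice measures her half in the Schmidt basis and
transmits the outcome with $\kappa n$ channel uses. Under hypothesis $1$, she
leaves her half untouched and transmits a fixed word. Bob decodes a value $z$
and applies the isometry
$\ket{0}_F\otimes\proj{z}+\ket{1}_F\otimes(I-\proj{z})$ to his half. Under
hypothesis $0$, the flag $F$ is $\ket{0}$ unless he has decoded incorrectly.
Under hypothesis $1$, his state has the form required by Lemma~\ref{lem:reset}.
It is determined by $z$, which Alice computes from the feedback, and she holds
its purification.

\emph{A block.} The parties first apply Lemma~\ref{lem:reset} with a fresh
auxiliary state. Bob uses the $\omega$ that he would hold under hypothesis $1$.
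Alice follows part (a) of that lemma under hypothesis $0$ and part (b) under
hypothesis $1$.

Under hypothesis $0$, she then measures her half of $\ket{\rho_0}$, obtains $x$,
and transmits $x$. Under hypothesis $1$, she applies to her part of
$\ket{\sigma}$ an instrument with one Kraus operator for each $j\in J$, such
that outcome $j$ leaves $B$ in the unnormalized state $\sigma_j$. This
instrument exists because $\sum_j\sigma_j=\sigma$ \cite{HJW93}. She transmits
$c_j$.

On receiving $y$, Bob applies the instrument with Kraus operators $A_{y,i}$,
completed by one further outcome that we call failure. He accepts at the end if
no block has failed. Alice is not told about failures and always acts as though
none had occurred.

\emph{Hypothesis $0$.} Suppose that the reset has produced $\ket{\rho_0}$
exactly. By Lemma~\ref{lem:block}(b), the block succeeds with probability at
least $\gamma P_{XY}^n(\mathcal{G})$, and success leaves $F$ in the state
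$\ket{0}$, as the next reset requires.

\emph{Hypothesis $1$.} Suppose that the reset has produced $\ket{\sigma}$
exactly. By Lemma~\ref{lem:block}(c), the block succeeds with probability
$\gamma\sum_{j,y}W^n(y|c_j)h(j,y)$. On success Bob's outcome is $i=j$, so both
parties know $(j,y)$. Given $(j,y)$, each party has applied a single known Kraus
operator. Alice therefore holds a known purification of Bob's state, and that
state has the form the next reset requires.

Each of the $k$ resets changes the probability of any later event by at most
$\zeta$. Consequently,
\begin{equation}
a_0\geq\big(\gamma P_{XY}^n(\mathcal{G})\big)^k-k\zeta-o(1),\qquad
a_1\leq e^{-kn(G(P)-20\delta)}+k\zeta.
\end{equation}
Take $\zeta=e^{-knG(P)}$. Given $N$, put $n=\lfloor N/(k+\kappa)\rfloor$ and
ignore the remaining channel uses. The choice of $k$ gives the claim.
\end{proof}

\section{Final steps for the reliability function}\label{sec:final}

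It remains to insert this test into the scheme of Yamamoto and Itoh \cite{YI79}.
Let $0\leq R<C$ and $0<r<\Delta(W)$, and choose $R'$ and $\nu$ with
$R<R'<\nu C<C$. Put $M=\lceil e^{NR'}\rceil$, and divide time into epochs of $N$
channel uses. In the first $\lceil\nu N\rceil$ uses of an epoch, Alice sends $m$
with an ordinary block code whose maximal error probability tends to zero. She
computes Bob's tentative decision from the feedback. In the remaining uses they
run the test of Proposition~\ref{prop:direct} on a fresh shared state. Alice
follows hypothesis $0$ if the tentative decision is correct and hypothesis $1$
otherwise. If Bob accepts, he stops and outputs the tentative decision.
Otherwise a new epoch begins. He stops in any case after $N^2$ epochs, so the
total shared state is finite dimensional.

For every message, an epoch ends in rejection with probability at most some
$\pi_N\to0$. It ends in the acceptance of a wrong decision with probability at
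most $e^{-r(N-\lceil\nu N\rceil)}$. Hence
\begin{equation}
N\leq\ell\leq\frac{N}{1-\pi_N},\qquad
P_e\leq\frac{e^{-r(N-\lceil\nu N\rceil)}}{1-\pi_N}+\pi_N^{N^2},
\end{equation}
and so $E_{\mathrm{out}}(R)\geq r(1-\nu)$. Letting $r\to\Delta(W)$ and
$\nu\to R/C$, and recalling Proposition~\ref{prop:converse}, we arrive at the
main theorem.

\begin{theorem}[Entanglement-assisted Burnashev exponent]\label{thm:main}
Let $W$ be a channel with finite alphabets, strictly positive transition
probabilities, and capacity $C>0$. For variable-length codes with arbitrary
shared entanglement and all $0\leq R<C$,
\begin{equation}
E_{\mathrm{out}}(R)=E_{\mathrm{q}}(R)=\left(1-\frac RC\right)
\max_{\substack{P\in\mathcal{P}\\2I(X';Y|X)\leq I(X;Y|X')}}
\left\{\E\log\frac{W(Y|X)}{W(Y|X')}-I(X';Y|X)\right\}.
\end{equation}
\end{theorem}

Quantum feedback codes for a quantum channel are defined in the same way, with a
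quantum input in each round. A Pauli channel in dimension $d$ has the form
$\mathcal{N}_p(\rho)=\sum_gp(g)U_g\rho U_g^\dag$, where $U_g$ for
$g\in\mathbb{Z}_d^2$ are the Heisenberg--Weyl operators. Let $W_p(y|x)=p(y-x)$
be the corresponding additive channel on $\mathbb{Z}_d^2$.

\begin{corollary}\label{cor:pauli}
Let $p$ be strictly positive and not uniform. For $0\leq R<2\log d-H(p)$, the
variable-length reliability function of $\mathcal{N}_p$ with quantum feedback is
\begin{equation}
\Delta(W_p)\left(1-\frac{R}{2\log d-H(p)}\right).
\end{equation}
\end{corollary}

\begin{proof}
Super-dense coding turns one use of $\mathcal{N}_p$ into one use of $W_p$.
Teleportation, with the measurement outcome sent through $W_p$, turns one use of
$W_p$ into one use of $\mathcal{N}_p$. Both conversions are exact, and the
initial state and the feedback link supply the entanglement that they consume.
The two channels thus admit quantum feedback codes with the same parameters, and
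$W_p$ has capacity $2\log d-H(p)$.
\end{proof}

If $p$ has a zero, then the same equivalence shows that the exponent is infinite
below capacity. Every unital qubit channel is a Pauli channel up to unitaries at
its input and output \cite{KR01}, so these channels are covered as well.

\section{The size of the gain and the form of the entanglement}
\label{sec:examples}

The $k$-ary symmetric channel has $W(x|x)=a$ and $W(y|x)=b=(1-a)/(k-1)$ for
$y\neq x$. Its Burnashev coefficient is $(a-b)\log(a/b)$. For $k=d^2$, it is the
channel $W_p$ associated with a depolarizing channel.

\begin{corollary}\label{cor:sym}
If $|\mathcal{X}|=2$, then $\Delta(W)=\DB(W)$. For the $k$-ary symmetric channel
with $k\geq3$ and distinct $a,b>0$, we have $\Delta(W)>\DB(W)$. If moreover $b$
is sufficiently small, depending on $k$, then
\begin{equation}
\Delta(W)=a\log\frac ab+(1-a)\log\frac{k-2+b/a}{k-1}.\label{eq:closed}
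\end{equation}
\end{corollary}

\begin{proof}
Let $\mathcal{X}=\{x,x'\}$ and $q(x)=s$. The sum in (\ref{eq:K}) with $V=W$
equals
\begin{equation}
D\big(W(\cdot|x)\Vert W(\cdot|x')\big)
+\sum_yW(y|x)\log\Big(1-s+s\frac{W(y|x')}{W(y|x)}\Big).
\end{equation}
The last term is nonpositive by Jensen's inequality. Hence
$\Delta(W)\leq K(W)\leq\DB(W)$.

For the symmetric channel, let $X$ be uniform, let $q(\cdot|x)$ be uniform on
the letters other than $x$, and put $z(x,y)=\sum_{x'}q(x'|x)/W(y|x')$. Define
$P_0,P_1\in\mathcal{P}$ by
\begin{equation}
P_0(x'|x,y)=q(x'|x),\qquad P_1(x'|x,y)=\frac{q(x'|x)}{W(y|x')\,z(x,y)}.
\end{equation}
Then $G(P_0)=\DB(W)$, and $S(P_0)=I(X;Y|X')>0$ because $k\geq3$. By symmetry
$P_1(x'|x)=q(x'|x)$. The identity in (\ref{eq:GK}) therefore gives
$G(P_1)=\E\log[W(Y|X)z(X,Y)]$, which is the right-hand side of
(\ref{eq:closed}). By the strict concavity of the logarithm, $G(P_1)>G(P_0)$. A
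small admixture of $P_1$ to $P_0$ is then feasible and has gain above $\DB(W)$.

As $b\to0$, the probability that $Y=X$ tends to one, so
$S(P_1)\to\log(k-1)>0$ and $P_1$ becomes feasible. To see that it is optimal,
fix $x$ and let $c(x')=\sum_yW(y|x)/[W(y|x')z(x,y)]$. The identity
$P_1(x'|x)=q(x'|x)$ says that $c(x')=1$ for $x'\neq x$, while $c(x)=O(b)$. By
Jensen's inequality, the sum in (\ref{eq:K}) with $V=W$ and any distribution
$\tilde q$ is at most $G(P_1)+\log\sum_{x'}\tilde q(x')c(x')$. For small $b$ we
conclude that $\Delta(W)\leq K(W)\leq G(P_1)$.
\end{proof}

The surplus of one channel can be spent on another, and this makes the gain
arbitrarily large.

\begin{corollary}\label{cor:unbounded}
For every $u>0$ there are strictly positive channels $W_1$ and $W_2$ of positive
capacity with
\begin{equation}
\Delta(W_1\otimes W_2)\geq u\,[\Delta(W_1)+\Delta(W_2)]
\geq u\,\DB(W_1\otimes W_2).
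\end{equation}
\end{corollary}

\begin{proof}
The second inequality holds because $\DB$ is additive and $\DB\leq\Delta$. Let
$W_1$ be $k$-ary symmetric with $k\geq3$ and $0<a<1/k$, and let $W_2$ be any
strictly positive channel of capacity $C_2\geq2\log k$. For the product channel,
take $X_1$ and $X_2'$ constant, $X_2$ capacity achieving, and $X_1'=Y_1$. Then
$S=C_2-2H(Y_1)\geq0$. By (\ref{eq:GS}), $G-S$ is the conditional relative
entropy between $P_{Y|X'}$ and the channel, which is at least $\log(1/a)$. Thus
$\Delta(W_1\otimes W_2)\geq\log(1/a)$.

Now let $P$ be feasible for $W_1$ alone. Since $S\leq I(X;Y)-I(X';Y)$, we have
$I(X';Y)\leq I(X;Y)\leq\log(kb)\leq\log2$. Under the product of the marginals,
the event $Y=X'$ has probability at most $b\leq1/(k-1)$. Data processing gives
$\Pr\{Y=X'\}\log(k-1)\leq2\log2$. Because $G\leq-\E\log W_1(Y|X')$, it follows
that
\begin{equation}
\Delta(W_1)\leq\frac{2\log2}{\log(k-1)}\log\frac1a+\log k.
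\end{equation}
Choose $k$ with $\log(k-1)>2u\log2$, fix $W_2$, and let $a\to0$.
\end{proof}

Our last result shows that the embezzling states of Section~\ref{sec:direct}
cannot be replaced by maximally entangled ones, at least at the rates
$R<C(1-\DB/\Delta)$.

\begin{proposition}\label{prop:epr}
Output feedback codes whose initial state is maximally entangled, of any
dimension, achieve no exponent larger than $\DB(W)$ at any rate.
\end{proposition}

\begin{proof}
Consider such a sequence of codes with $P_e\to0$. Split the messages into two
sets of size at least $M/3$, labeled so that the mean length given
$m\in\mathcal{M}_0$ is at most $\ell$. Let $\delta>0$ and
$n=\lceil(1+\delta)\ell\rceil$. Let $a_b$ be the probability, given
$m\in\mathcal{M}_b$, that Bob stops by round $n$ with an estimate in
$\mathcal{M}_0$. Then $a_1\leq3P_e$ and $a_0\geq\delta/(1+\delta)-3P_e$.

Alice sees only the channel outputs, so we may let her run for all $n$ rounds
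and postpone Bob's operations to the end. Let $d$ be the Schmidt rank. Under
hypothesis $b$, Bob then holds $y\in\mathcal{Y}^n$ together with the operator
$\rho_y^b=d^{-1}\sum_xW^n(y|x)F^b_{x|y}$, where $\{F^b_{x|y}\}_x$ is the
transpose of the POVM that generates Alice's inputs. This POVM is causal: its
sum over $x_{t+1},\ldots,x_n$ depends on $y$ only through $y_1,\ldots,y_{t-1}$.
For $\alpha\in(1,2]$, the functions $v^\alpha$ and $v^{1-\alpha}$ are operator
convex. Data processing for the Petz--R\'enyi relative entropy \cite{P86} and
(\ref{eq:jensen}) give
\begin{align}
a_0^\alpha a_1^{1-\alpha}\leq\sum_y\Tr(\rho_y^0)^\alpha(\rho_y^1)^{1-\alpha}
&\leq\sum_{x,x',y}\frac{\Tr F^0_{x|y}F^1_{x'|y}}{d}\,
W^n(y|x)^\alpha\,W^n(y|x')^{1-\alpha}\\
&\leq\Big[\max_{x_1,x_1'}\sum_{y_1}W(y_1|x_1)^\alpha\,
W(y_1|x_1')^{1-\alpha}\Big]^n.
\end{align}
The last step uses causality: sum over $y_n$, then over $x_n$ and $x_n'$, and
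continue backwards. Take logarithms, divide by $(\alpha-1)\ell$, and let
$\ell\to\infty$. Then let $\alpha\searrow1$ and $\delta\to0$.
\end{proof}

\section{Conclusion}

We have determined the variable-length reliability function of classical
channels with feedback and shared entanglement, and that of Pauli channels with
quantum feedback, at every rate below capacity. The norm bound behind the strong
converse of \cite{GW15} fixes how long the first phase of an optimal code must
last. The second phase is governed by the convex program (\ref{eq:Delta}). It is
a single-letter formula, although its value is far from additive and can be far
above Burnashev's coefficient.

We have not obtained a formula for general quantum channels.
Lemma~\ref{lem:chain} relies on the channel being classical when it reduces an
operator logarithm to a scalar one, and we do not know the right replacement for
(\ref{eq:K}) in general. We have also made no attempt to economize on
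entanglement. Our resets need exponentially small error, so the embezzling
states are very large, and it would be interesting to know how much entanglement
is needed to approach $\Delta(W)$.

\end{document}
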